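# A Single Block of Atoms Gives the Slowest Possible Signature

Claude

*Autonomous unpublished manuscript*

*A Kruskal–Katona theorem for dictionaries with a given Spark*

## Abstract

The signature $Sig_{\mathbf D}(K)$ of a full rank $N\times L$ dictionary, $N<L$, is the probability that $K$ random atoms are linearly dependent. It is also the probability that a representation with a random support of size $K$ and Gaussian coefficients is not a sparsest one. We ask what a single value of the signature implies about the others, given a lower bound $\sigma$ on the Spark.

We compare $\mathbf D$ with a dictionary in which a block of $n$ atoms lies in a subspace of dimension $\sigma-1$ and which is otherwise generic. For $\sigma\le K\le N+1$, we prove that the real block size $n$ that reproduces $Sig_{\mathbf D}(K)$ never decreases with $K$, and we determine the cases of equality. One value of the signature thus bounds the earlier values from above and the later ones from below. These bounds are best possible when the block size is an integer.

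The theorem contains Björner's bound on the signature. Its inequality extends to monotone set families, where it contains Lovász's form of the Kruskal–Katona theorem and gives a sharp form of the Tillich–Zémor threshold theorem.

**Keywords:** Sparse representation, Spark, Signature, Kruskal–Katona theorem, Sharp thresholds.

## 1 Introduction

### 1.1 General – The Signature

Let $\mathbf D\in\mathbb R^{N\times L}$ have rank $N<L$. Its columns are called atoms, and $\mathrm{Spark}(\mathbf D)$ is the size of its smallest dependent set of atoms. Throughout, $\sigma$ is an integer with $1\le\sigma\le\mathrm{Spark}(\mathbf D)$.

Elad [1] studied representations with a uniformly random support of size $K$ and independent Gaussian coefficients. If the support is dependent, an atom can be dropped. If it is independent, the signal almost surely avoids the finitely many subspaces spanned by fewer than $K$ atoms. Hence a sparser representation exists with probability

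$$Sig_{\mathbf D}(K)=1-I_K\Big/\binom LK,$$

where $I_K$ counts the independent $K$-sets of atoms. Elad called this function the signature and asked for ways to bound it.

### 1.2 The Known Bound – Worst-Case Analysis

Take an integer $n$ with $\sigma\le n\le L-N+\sigma-1$. Choose $n$ generic atoms in a subspace of dimension $\sigma-1$, and $L-n$ generic atoms in $\mathbb R^N$. We call the result a *block dictionary*. A set of at most $N$ of its atoms is dependent exactly when it contains $\sigma$ atoms of the block. For $\sigma\le K\le N$ its signature is therefore

$$h_{L,K}(n)=1-\frac{f_{L,K}(n)}{\binom LK},\qquad f_{L,K}(n)=\sum_{j=0}^{\sigma-1}\binom nj\binom{L-n}{K-j}. \tag{1}$$

The bound in the appendix of [1], due to Björner [2], can be written as

$$Sig_{\mathbf D}(K)\le h_{L,K}(L-N+\sigma-1). \tag{2}$$

It says that the largest block is the worst case.

### 1.3 Behavior Below the Bound

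A particular dictionary can lie far below (2). Its signature is easy to estimate by sampling where it is near $1/2$, but direct sampling cannot resolve the very small values that make a useful guarantee. This leads to our question.

*Given $\sigma$ and one value $Sig_{\mathbf D}(K_0)$, how large can the signature be before $K_0$, and how small after it? In other words, how slowly can a signature rise?*

### 1.4 This Work and Prior Art

We show that block dictionaries are the slowest. Regard (1) as a polynomial in a real variable $n$, and define the *effective block size* $n(K)$ by

$$Sig_{\mathbf D}(K)=h_{L,K}(n(K)),\qquad \sigma-1\le n(K)\le L-K+\sigma. \tag{3}$$

Our main result is that every dictionary satisfies

$$n(\sigma)\le n(\sigma+1)\le\dots\le n(N+1)=L-N+\sigma-1. \tag{4}$$

Björner's bound compares each term with the last one. For $\sigma=1$, (4) is Lovász's form of the Kruskal–Katona theorem [3], which makes no use of the Spark.

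The sequence $1-Sig_{\mathbf D}(K)$ is known to be log-concave [4, 5], but this gives much less below $K_0$. If $Sig_{\mathbf D}(K_0)=1/2$ and $\sigma\ll K_0$, log-concavity bounds $Sig_{\mathbf D}(K_0/2)$ by about $0.29$, whereas we obtain $0.825^{\sigma}$. Ball and Provan [6] give bounds of a different type, based on shellability. Tropp's uniqueness results for random supports [7] assume incoherence, which we do not.

The closest results are the threshold theorems of Margulis [8], Talagrand [9], and Tillich and Zémor [10]; see [11] for recent work in this direction. They show that a large Spark forces a rapid transition when atoms are selected independently. Section 4 gives the extremal transition curves in that setting.

Our proof sorts the atoms by the effect of removing them and then sums over all atoms, in the spirit of Keevash's proof of Lovász's theorem [12]. The counting of polynomial zeros is borrowed from the classical proof of the Chebyshev–Markov–Stieltjes inequalities.

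### 1.5 This Paper

Section 2 gives two examples. Section 3 proves (4) and derives bounds that do not involve $L$. Section 4 treats independent selection, and Section 5 concludes. One lemma about polynomials is proved in the Appendix.

## 2 Numerical Evidence

Our first example is the $8\times20$ dictionary from the second experiment of [1]. It is random except for one dependency among six atoms, so we take $\sigma=6$. The second consists of the ten vectors $e_i-e_j$, $1\le i<j\le5$, in their four-dimensional span, with $\sigma=3$. Both signatures can be counted exactly.

| Dictionary | $K$ | $Sig_{\mathbf D}(K)$ | Bound (2) | $n(K)$ |
|---|---|---|---|---|
| $8\times20$ | 6 | $1/38760$ | 0.319 | 6 |
| | 7 | $14/77520$ | 0.730 | 6 |
| | 8 | $91/125970$ | 0.951 | 6 |
| | 9 | 1 | 1 | 17 |
| $4\times10$ | 3 | $10/120$ | 0.467 | 5 |
| | 4 | $85/210$ | 0.867 | 5.77 |
| | 5 | 1 | 1 | 8 |

In the first example (2) is too large by three to four orders of magnitude. In both, $n(K)$ never decreases, and it stays constant only when all dependencies come from one block. The next section proves that this behavior is general.

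## 3 Theoretical Study of the Signature's Growth

### 3.1 Preliminaries

The Spark enters through the following property.

> **(P)** If a dependent set becomes independent when some atom is removed, then it has at least $\sigma$ such atoms.

Indeed, the null space of such a set is spanned by a single vector. That vector has at least $\sigma$ non-zeros, and removing any atom of its support leaves an independent set.

Next we check that (3) makes sense for $\sigma\le K\le L$. By its counting interpretation, $h_{L,K}$ equals $0$ at $0,\dots,\sigma-1$ and equals $1$ at $L-K+\sigma,\dots,L$. Rolle's theorem gives its derivative $\sigma-1$ zeros in $(0,\sigma-1)$ and $K-\sigma$ zeros in $(L-K+\sigma,L)$. The derivative is non-zero and has degree at most $K-1$, so it has no other zeros. This proves:

**Lemma 1.** *For $\sigma\le K\le L$, the polynomial $h_{L,K}$ increases strictly from $0$ to $1$ on $[\sigma-1,L-K+\sigma]$.*

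Now suppose $\sigma<K<L$, and write

$$r=K-\sigma,\qquad M=L-r,$$

$$A=f_{L,K-1},\qquad B=f_{L,K},\qquad a=f_{L-1,K-1},\qquad b=f_{L-1,K}.$$

By Lemma 1, $b$ decreases strictly on $[\sigma-1,M-1]$. Both $a$ and $b$ vanish at $M,\dots,L-1$.

Applying Pascal's rule and $x\binom{x-1}j=(x-j)\binom xj$ to each term of (1) gives, for real $t$,

$$B(t)=a(t)+b(t), \tag{5}$$

$$\begin{aligned}(L-K+1)A(t)&=t\,a(t-1)+(L-t)a(t),\\ (L-K)B(t)&=t\,b(t-1)+(L-t)b(t).\end{aligned} \tag{6}$$

Pascal's rule also makes $f_{L,K}(t-1)-f_{L,K}(t)$ telescope to $\binom{t-1}{\sigma-1}\binom{L-t}{K-\sigma}$. Hence

$$a(t-1)-a(t)=w(t),\qquad b(t-1)-b(t)=\frac{M-t}{r}\,w(t), \tag{7}$$

where $w(t)=\binom{t-1}{\sigma-1}\binom{L-1-t}{r-1}$ is positive on $(\sigma-1,M]$.

For real $n$ define

$$\varphi_n(t)=(M-n)a(t)-r\,b(t).$$

By (7),

$$\varphi_n(t)-\varphi_n(t-1)=(n-t)w(t),\qquad\text{and in particular}\qquad\varphi_n(n-1)=\varphi_n(n). \tag{8}$$

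Combining (5), (6) and (8) gives

$$(L-K+1)A(n)-rB(n)=n\,a(n-1)+\varphi_n(n)=\varphi_0(n-1). \tag{9}$$

The following facts are proved in the Appendix.

**Lemma 2.**

*(a) $\varphi_0$ is strictly decreasing on $[\sigma-1,M]$.*

*(b) If $\sigma-1<n\le M$, then $\varphi_n(t)>\varphi_n(n)$ whenever $t\ge\sigma-1$ and $n-1<t<n$.*

### 3.2 Part 1: A Given Number of Atoms

Fix $K>\sigma$. Consider any list of $L\ge K$ atoms, not necessarily of full rank, that satisfies (P) and has $I_{K-1}>0$. We prove by induction on $L$ that, for $n\in[\sigma-1,L-K+\sigma]$,

$$I_K=f_{L,K}(n)\quad\Longrightarrow\quad I_{K-1}\ge f_{L,K-1}(n). \tag{10}$$

If $n=\sigma-1$, all $K$-sets are independent and (10) is immediate. So let $n>\sigma-1$.

In the base case $L=K$ we then have $I_K=0$ and $n=\sigma$. Property (P) gives $I_{K-1}\ge\sigma=f_{K,K-1}(\sigma)$. Equality means that the unique minimal dependent set has exactly $\sigma$ atoms.

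Now let $L>K$. We assume

$$I_K=B(n),\qquad I_{K-1}\le A(n), \tag{11}$$

and show that $I_{K-1}=A(n)$. This proves (10) and also identifies its cases of equality.

#### 3.2.1 Removing One Atom

Let $a_k$ and $b_k$ count the independent sets of sizes $K-1$ and $K$ that avoid atom $k$. Then

$$\sum_k a_k=(L-K+1)I_{K-1},\qquad\sum_k b_k=(L-K)I_K. \tag{12}$$

The number of dependent $K$-sets that contain $k$ and become independent without it is

$$d_k=a_k+b_k-I_K\ge0. \tag{13}$$

Count the pairs $(T,x)$ in which $T$ is a dependent $K$-set, $x\in T$, and $T\setminus\{x\}$ is independent. There are $(L-K+1)I_{K-1}-KI_K$ such pairs. Exactly $(L-K)a_k-Kb_k$ of them have $k\notin T$. By (P), at least $\sigma d_k$ have $k\in T$. Substituting (13) and rearranging, we obtain

$$Ma_k-rb_k\le(L-K+1)I_{K-1}-rI_K. \tag{14}$$

If $a_k>0$, the induction hypothesis applies to the list without atom $k$. It gives $t_k\in[\sigma-1,M-1]$ with

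$$b_k=b(t_k),\qquad a_k\ge a(t_k). \tag{15}$$

If $a_k=0$, then $b_k=0$, and we set $t_k=M$, so that (15) still holds.

Put $v_k=(M-n)a_k-rb_k$. We show that $v_k\ge\varphi_n(n)$ for every $k$, according to the position of $t_k$.

#### 3.2.2 Top Interval: $t_k>n$

Here $n<M$, so $I_K>0$, and (13) forces $a_k>0$. Thus $n<t_k\le M-1$ and $b_k<b(n)$. Using (13) and (5),

$$v_k=(M-n)(a_k+b_k)-(L-n)b_k>(M-n)B(n)-(L-n)b(n)=\varphi_n(n).$$

#### 3.2.3 Middle Interval: $n-1\le t_k\le n$

By (15), (8) and Lemma 2(b),

$$v_k\ge\varphi_n(t_k)\ge\varphi_n(n).$$

The second inequality is strict unless $t_k\in\{n-1,n\}$.

#### 3.2.4 Bottom Interval: $t_k<n-1$

For every $k$, relations (15), (14), (11) and (9) give

$$\varphi_0(t_k)\le Ma_k-rb_k\le(L-K+1)I_{K-1}-rI_K\le\varphi_0(n-1). \tag{16}$$

If $t_k<n-1$, both arguments lie in $[\sigma-1,M]$, and (16) contradicts Lemma 2(a). So this case does not occur.

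If $t_k=n-1$, equality holds throughout (16). In that event $a_k=a(n-1)$ and $I_{K-1}=A(n)$.

#### 3.2.5 Summing over the Atoms

By (12), (11), (6) and (8),

$$\begin{aligned}\sum_kv_k&=(M-n)(L-K+1)I_{K-1}-r(L-K)I_K\\&\le n\,\varphi_n(n-1)+(L-n)\varphi_n(n)=L\,\varphi_n(n).\end{aligned} \tag{17}$$

Each $v_k$ is at least $\varphi_n(n)$. Hence each equals $\varphi_n(n)$, and each $t_k$ is $n-1$ or $n$.

If $n<M$, equality in (17) gives $I_{K-1}=A(n)$. If $n=M$, use (12) to choose $k$ with $a_k>0$. Then $t_k=M-1=n-1$, and Section 3.2.4 gives the same conclusion. This proves (10).

It remains to describe the equality case. Let $X=\{k:t_k=n-1\}$. For $k\in X$ we know that $a_k=a(n-1)$. For $k\notin X$ we have $a_k=a(n)$: this follows from $v_k=\varphi_n(n)$ when $n<M$, and both sides vanish when $n=M$. Comparing (12) with (6) now gives $(|X|-n)w(n)=0$, so $n=|X|$.

For $k\notin X$, (5) and (13) give $d_k=0$. Let $C$ be a minimal dependent set with $|C|\le K$. Since $I_{K-1}>0$, it extends to a $K$-set of rank $K-1$, and removing any atom of $C$ makes that set independent. Thus $d_k>0$ for all $k\in C$, which means $C\subseteq X$.

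Consequently, every set of at most $K$ atoms with fewer than $\sigma$ in $X$ is independent. Those of size $K-1$ already number $A(n)=I_{K-1}$, so there are no other independent $(K-1)$-sets. An independent $\sigma$-subset of $X$ would extend to another one. Hence every $\sigma$ atoms of $X$ are dependent.

Conversely, such a set $X$ gives equality by direct counting. Translating (10) through Lemma 1, we have proved:

**Theorem 1 (Monotonicity of the effective block size).** *Let $\mathbf D\in\mathbb R^{N\times L}$ have rank $N<L$, and let $1\le\sigma\le\mathrm{Spark}(\mathbf D)$. Then (4) holds. In particular, for $\sigma\le K_0\le N+1$ and $n=n(K_0)$,*

$$\begin{aligned}Sig_{\mathbf D}(K)&\le h_{L,K}(n)&&\text{for }\sigma\le K\le K_0,\\ Sig_{\mathbf D}(K)&\ge h_{L,K}(n)&&\text{for }K_0\le K\le N+1.\end{aligned}$$

*For $\sigma<K\le N+1$, we have $n(K-1)=n(K)>\sigma-1$ if and only if there is a set $X$ of at least $\sigma$ atoms such that a set of at most $K$ atoms is dependent exactly when it contains $\sigma$ atoms of $X$. In that case $n(K)=|X|$.*

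When $n\ge\sigma$ is an integer, the block dictionary with the same $N,L,\sigma$ attains these bounds at every $K\le N$. Taking $K_0=N+1$ recovers (2).

### 3.3 Part 2: Any Number of Atoms

Let $g_K(\theta)=\mathrm{Prob}\{\mathrm{Bin}(K,\theta)\ge\sigma\}$. For $\sigma\le K\le L$, define $\theta(K)\in[0,1]$ by

$$Sig_{\mathbf D}(K)=g_K(\theta(K)).$$

We show that $\theta(K-1)\le\theta(K)$ for $K>\sigma$. This is immediate if $Sig_{\mathbf D}(K)$ is $0$ or $1$, so assume it is neither.

For each $\ell\ge L$, let $n_\ell$ be the solution of $h_{\ell,K}(n_\ell)=Sig_{\mathbf D}(K)$ given by Lemma 1. We claim that $h_{\ell,K-1}(n_\ell)$ increases with $\ell$.

Take $\ell>L$, use the notation of Section 3.1 with $\ell$ in place of $L$, and put $n=n_\ell$ and $t=n_{\ell-1}$. Then $\sigma-1<n<M$, and by (6),

$$\ell\,b(t)=(\ell-K)B(n)=n\,b(n-1)+(\ell-n)b(n). \tag{18}$$

With (7), this gives $b(n)<b(t)<b(n-1)$. Since $b$ decreases on $[\sigma-1,M-1]$, an interval containing $t$, we must have $n-1<t<n$. Lemma 2(b) and (8) now give

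$$\ell\,\varphi_n(t)>n\,\varphi_n(n-1)+(\ell-n)\varphi_n(n).$$

Cancel the $b$-terms using (18) and divide by $M-n$. The result is $\ell\,a(t)>(\ell-K+1)A(n)$, which says that $h_{\ell-1,K-1}(t)<h_{\ell,K-1}(n)$, as claimed.

As $\ell\to\infty$, $h_{\ell,K}(\theta\ell)\to g_K(\theta)$ uniformly on $[0,1]$, and likewise for $K-1$. Hence $n_\ell/\ell\to\theta(K)$. By Theorem 1 and the claim,

$$Sig_{\mathbf D}(K-1)\le h_{L,K-1}(n_L)\le g_{K-1}(\theta(K)).$$

This proves that $\theta(K)$ is non-decreasing.

To obtain explicit bounds, recall that a binomial variable with an integer mean has that mean as a median [13]. Thus $Sig_{\mathbf D}(K_0)\le1/2$ implies $\theta(K_0)\le\sigma/K_0$, while $Sig_{\mathbf D}(K_0)\ge1/2$ implies $\theta(K_0)\ge(\sigma-1)/K_0$. The Chernoff bound $e^{-\mu}(e\mu/s)^s$, for the tail at $s$ of a binomial variable with mean $\mu$, then gives:

**Theorem 2 (Bounds independent of $N$ and $L$).** *Under the assumptions of Theorem 1, $\theta(K)$ is non-decreasing for $\sigma\le K\le L$. For $K,K_0$ in this range and $\lambda=K/K_0$:*

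1. *If $Sig_{\mathbf D}(K_0)\le1/2$ and $\lambda\le1$, then $Sig_{\mathbf D}(K)\le(\lambda e^{1-\lambda})^{\sigma}$.*
2. *If $Sig_{\mathbf D}(K_0)\ge1/2$ and $\lambda\ge1$, then $1-Sig_{\mathbf D}(K)\le(\lambda e^{1-\lambda})^{\sigma-1}$.*

These bounds also control equally sparse alternatives, with some loss. Outside an event of probability zero, an alternative with at most $K$ atoms exists only if the support is dependent or spans another atom. In either case some one-atom extension of the support is dependent. For $K<L$, the representation therefore fails to be the unique sparsest one with probability at most $(L-K)\,Sig_{\mathbf D}(K+1)$.

### 3.4 Relation to the Numerical Results

For the $8\times20$ dictionary, the value $Sig_{\mathbf D}(8)=91/125970$ gives $n(8)=6$. Theorem 1 then returns the exact values at $K=6$ and $K=7$ as upper bounds. In the second example the dependent triples are the triangles of a complete graph. They do not form a single block, so the equality statement forces $n(K)$ to increase strictly.

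## 4 Relation to Sharp Thresholds

The proof of the inequality (10) used only (P) and the fact that subsets of independent sets are independent. It therefore applies beyond dictionaries.

Let $\Omega$ be a non-empty increasing family of subsets of $\{1,\dots,L\}$, with $\emptyset\notin\Omega$. Call $x\in T\in\Omega$ *pivotal* if $T\setminus\{x\}\notin\Omega$. Assume that every member of $\Omega$ has either no pivotal elements or at least $\sigma$. Reading "dependent" as "in $\Omega$", and taking $N$ to be the largest size of a set outside $\Omega$, both (4) and Theorem 2 remain valid. An example is the family of uncorrectable erasure patterns of a linear code of minimum distance $\sigma$, over any field.

Select each element independently with probability $p\in(0,1)$, and let $F(p)$ be the probability of landing in $\Omega$. To study $F$, add $c$ elements that do not affect membership in $\Omega$. This preserves the pivotal condition and the value of $L-N$. Put $\ell=L+c$ and $K=\lfloor p\ell\rfloor$, and let $c\to\infty$.

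The signature of the enlarged family at $K$ tends to $F(p)$. By (4), its effective block size stays in $[\sigma-1,L-N+\sigma-1]$. Uniformly on that interval,

$$h_{\ell,K}(t)\longrightarrow H_p(t)=1-\sum_{j<\sigma}\binom tjp^j(1-p)^{t-j}.$$

We have $H_p(\sigma-1)=0$ and

$$\partial_pH_p(t)=\sigma\binom t\sigma p^{\sigma-1}(1-p)^{t-\sigma}.$$

For $t>\sigma-1$, $H_p(t)$ is thus the distribution function of the $\mathrm{Beta}(\sigma,t-\sigma+1)$ law, and it increases strictly with $t$. The effective block sizes therefore converge to the unique solution of $H_p(t)=F(p)$. By (4), this solution is non-decreasing in $p$. We conclude:

**Theorem 3 (The slowest transition).** *Let $\Omega$ and $F$ be as above, and fix $p_0\in(0,1)$. Let $\beta$ be the distribution function of the $\mathrm{Beta}(\sigma,m)$ law, with $m>0$ chosen so that $\beta(p_0)=F(p_0)$. Then*

$$F(p)\le\beta(p)\quad\text{for }p\le p_0,\qquad F(p)\ge\beta(p)\quad\text{for }p\ge p_0.$$

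*For integer $m$, equality holds at every $p$ for the family of all sets of size at least $\sigma$ on $\sigma+m-1$ elements.*

In coding terms, the extremal families come from maximum distance separable codes.

Under the same pivotal condition, with $F(p_0)=1/2$, Tillich and Zémor [10] proved these inequalities with $\beta(p)$ replaced by

$$\Phi\Big(\sqrt{2\sigma}\,\big(\sqrt{\ln(1/p_0)}-\sqrt{\ln(1/p)}\big)\Big),$$

where $\Phi$ is the standard normal distribution function. For fixed $p_0$ and $\sigma\to\infty$, both curves are asymptotically normal. Their standard deviations are

$$p_0\sqrt{\frac{2\ln(1/p_0)}{\sigma}}\ \ \text{in [10]},\qquad p_0\sqrt{\frac{1-p_0}{\sigma}}\ \ \text{in Theorem 3}.$$

The second is optimal, by the extremal families. It is smaller than the first by a factor that always exceeds $\sqrt2$ and is unbounded as $p_0\to0$.

Theorem 2 passes to the same limit, with $\lambda=p/p_0$. For $\sigma=100$ and $p_0=0.01$ it gives $F(0.005)<5\cdot10^{-9}$, whereas the bound of [10] is about $0.014$.

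## 5 Conclusions

Among dictionaries with a given lower bound on the Spark, block dictionaries have the most slowly rising signatures. A bound on the signature at one cardinality, obtained by sampling or otherwise, therefore gives a guarantee at every smaller cardinality.

Two questions remain open. When $n(K)$ is not an integer, (10) is strict, and we do not know the exact minimum of $I_{K-1}$. We also do not know the sharp counterpart of Theorem 1 for equally sparse alternatives.

## Appendix – Proof of Lemma 2

By (8), $\varphi_n'$ has the same degree and leading coefficient as $(n-t)w(t)$. Its degree is $K-1$, and its leading coefficient has sign $(-1)^r$.

The polynomial $\varphi_n$ takes a single value on $\{0,\dots,\sigma-1\}$ and vanishes on $\{M,\dots,L-1\}$. Rolle's theorem gives distinct zeros of $\varphi_n'$ at points

$$x_1,\dots,x_{\sigma-1}\in(0,\sigma-1),\qquad y_1,\dots,y_{r-1}\in(M,L-1).$$

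These account for $K-2$ zeros. Hence, for some real $\tau$ and some $c>0$,

$$\varphi_n'(t)=c\,(\tau-t)\prod_i(t-x_i)\prod_j(y_j-t).$$

On $[\sigma-1,M]$, the derivative therefore has the sign of $\tau-t$.

**The cases $n=0$ and $\sigma\le n\le M$.** Since $\varphi_n(n-1)=\varphi_n(n)$, the derivative vanishes somewhere in $(n-1,n)$. This interval contains no $x_i$ or $y_j$, so it contains $\tau$. For $n=0$ we get $\tau<0$, which proves (a). For $n\ge\sigma$, the function rises strictly and then falls strictly between equal values at $n-1$ and $n$, which proves (b).

**The case $\sigma-1<n<\sigma$.** By the sign pattern of $\varphi_n'$, it suffices to prove $\varphi_n(\sigma-1)>\varphi_n(n)$. Suppose otherwise, and put $\psi=\varphi_n-\varphi_n(\sigma-1)$. Then $\psi$ vanishes at $0,\dots,\sigma-1$, and (8) gives

$$\psi(n-1)=\psi(n)\ge0,\qquad\psi(\sigma)=(n-\sigma)w(\sigma)<0.$$

Count zeros with multiplicity. If $\psi(n)=0$, then $n-1$ and $n$ are two further zeros. If $\psi(n)>0$, there is a further zero in $(n,\sigma)$. There is then also an even number of zeros in $(n-1,n)$, where so far we have counted only one, at $\sigma-1$.

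In either case $\psi$ has at least $\sigma+2$ zeros below $\sigma$, so $\varphi_n'$ has at least $\sigma+1$ zeros there. Together with the $y_j$, this gives $\sigma+r=K$ zeros for a polynomial of degree $K-1$. This contradiction completes the proof. ∎
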